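# Variational Limit of the Regularized Geometric Jensen-Shannon Divergence on Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks whether minimizing the regularized geometric Jensen-Shannon divergence between Gaussian measures on an infinite-dimensional Hilbert space approximates minimizing the exact divergence. In general it does not. The exact divergence is not lower semicontinuous, and the regularized divergences Γ-converge to a smaller, relaxed divergence, which we express by a formula with two scalar parameters. For the weight 1/2, the exact and relaxed divergences agree whenever the Mahalanobis distance between the means is at most 2, and their ratio never exceeds 2. Both constants are optimal, and we find the optimal constants for every weight. We also give penalized problems for which the exact divergence has no minimizer.

## 1 Introduction

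We begin by recalling the divergence under study. Throughout, $0<\alpha<1$ is fixed and $\beta=1-\alpha$. Let $P,Q$ be equivalent probability measures with densities $p,q$. Their geometric mixture $G$ has density $p^\beta q^\alpha/Z$, where $Z=\int p^\beta q^\alpha$. Nielsen [8] defined the geometric Jensen-Shannon divergence by
$$\mathrm{GJS}(P\|Q)=\beta\,\mathrm{KL}(P\|G)+\alpha\,\mathrm{KL}(Q\|G),$$
where KL is the Kullback-Leibler divergence. Expanding the logarithms gives
$$\mathrm{GJS}(P\|Q)=\alpha\beta\,[\mathrm{KL}(P\|Q)+\mathrm{KL}(Q\|P)]+\log Z. \tag{1}$$
For $\alpha=1/2$ this is Proposition 3 in [9], where it is also observed that GJS is not an $f$-divergence.

**Gaussian measures and regularization.** Minh and Nielsen [7] computed GJS for equivalent Gaussian measures on a Hilbert space. They introduced a regularized divergence $\mathrm{GJS}^\gamma$, $\gamma>0$, which is finite for all Gaussian pairs. They proved that $\mathrm{GJS}^\gamma\to\mathrm{GJS}$ as $\gamma\to0$ at each fixed equivalent pair with zero means. The corresponding pointwise limits for the KL and Rényi divergences are in [6].

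**Divergences as objective functions.** In applications, one argument of the divergence is usually optimized. Skewed forms of GJS are used in this way in [5], and the regularized KL divergence serves as an objective on function space in [3]. For the exact KL divergence, Pinski, Simpson, Stuart and Weber [10] deduce the existence of best Gaussian approximations from lower semicontinuity and compactness. Pointwise limits do not control minimizers; the appropriate notion is Γ-convergence [4]. We therefore ask:

*Which divergence is being minimized when one minimizes $\mathrm{GJS}^\gamma$ and lets $\gamma\to0$?*

For nondegenerate Gaussian measures on $\mathbb R^n$, the answer is GJS itself, by continuity. In infinite dimension the answer is different. Appending a coordinate to a Gaussian pair can *decrease* GJS. That coordinate can be placed along an eigenvector with arbitrarily small variance, where it disappears in the limit while the decrease persists. Section 3 identifies the resulting limit, and Section 4 determines when and by how much it differs from GJS. To our knowledge, this question has not been considered before.

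## 2 Background for the Hilbert space setting

Let $\mathcal H$ be a real separable Hilbert space with $\dim\mathcal H=\infty$. Let $\mathrm{Gauss}^+(\mathcal H)$ be the set of Gaussian measures $\mathcal N(m,C)$ on $\mathcal H$ with $\ker C=\{0\}$. All limits and minimization problems below are taken within this set. We use the Hilbert-Schmidt and trace metrics
$$d_{\rm HS}(\mu,\mu')^2=\|m-m'\|^2+\|C-C'\|_{\rm HS}^2,\qquad d_{\rm tr}(\mu,\mu')=\|m-m'\|+\|C-C'\|_{\rm tr}.$$

Let $\mu_i=\mathcal N(m_i,C_i)\in\mathrm{Gauss}^+(\mathcal H)$, $i=0,1$. Let $\{e_k\}$ be an orthonormal eigenbasis of $C_0$, and let $P_N$ be the orthogonal projection onto $E_N=\mathrm{span}\{e_1,\dots,e_N\}$.

**The regularized divergence** [7, Definition 1]. For $\gamma>0$, set
$$C_{\alpha,\gamma}=[\beta(C_0+\gamma I)^{-1}+\alpha(C_1+\gamma I)^{-1}]^{-1},$$
$$m_{\alpha,\gamma}=C_{\alpha,\gamma}[\beta(C_0+\gamma I)^{-1}m_0+\alpha(C_1+\gamma I)^{-1}m_1].$$
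Then $\mathrm{GJS}^\gamma(\mu_0\|\mu_1)=\beta k_0+\alpha k_1$, where
$$2k_i=\|C_{\alpha,\gamma}^{-1/2}(m_i-m_{\alpha,\gamma})\|^2-\log{\det}_2[C_{\alpha,\gamma}^{-1}(C_i+\gamma I)].$$
Here the Log-Det term of [7] is written with the Hilbert-Carleman determinant $\det_2(I+A)=\det[(I+A)e^{-A}]$, which is continuous in the Hilbert-Schmidt norm [11]. We write $\mathrm{GJS}^0=\mathrm{GJS}$, with the value $+\infty$ on mutually singular pairs.

**Admissible pairs.** Let $\mathcal K$ be a real separable Hilbert space, possibly of finite dimension. We call $(T,u)$ an *admissible pair* on $\mathcal K$ if $u\in\mathcal K$, the operator $T$ is self-adjoint, positive and boundedly invertible, and $T-I$ is Hilbert-Schmidt. For such a pair, set
$$R=(\alpha I+\beta T)^{-1},\qquad F_0=\|u\|^2,\qquad F_1=\langle u,T^{-1}u\rangle,\qquad F=\langle u,Ru\rangle,$$
and
$$D(T,u)=\tfrac12\operatorname{tr}f(T)+\tfrac{\alpha\beta}{2}(F_0+F_1-F), \tag{2}$$
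where
$$f(\tau)=\alpha\beta(\tau+\tau^{-1}-2)-\log(\alpha+\beta\tau)+\beta\log\tau .$$

**Normal form.** For $\gamma\ge0$, let $B_\gamma=(C_0+\gamma I)^{1/2}$. The *$\gamma$-normal form* of $(\mu_0,\mu_1)$ is the admissible pair $(T,u)$ on $\mathcal H$ determined by
$$C_1+\gamma I=B_\gamma TB_\gamma,\qquad m_1-m_0=B_\gamma u. \tag{3}$$
It always exists for $\gamma>0$. For $\gamma=0$, by the Feldman-Hájek theorem [7, Theorem 1], it exists exactly when $\mu_0\sim\mu_1$, and otherwise $\mu_0\perp\mu_1$. We call the $0$-normal form simply the *normal form*. For it,
$$F=\|(\alpha C_0+\beta C_1)^{-1/2}(m_1-m_0)\|^2$$
is the squared Mahalanobis distance between the means.

**Lemma 1.** *Let $\gamma\ge0$. If $(T,u)$ is the $\gamma$-normal form of $(\mu_0,\mu_1)$, then $\mathrm{GJS}^\gamma(\mu_0\|\mu_1)=D(T,u)$. The same holds in finite dimension.*

## 3 Relaxed Geometric Jensen-Shannon Divergence Between Gaussian Measures

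**Compressions and dilations.** Let $(\tilde T,\tilde u)$ be admissible on $\tilde{\mathcal K}$, and let $P$ be the orthogonal projection onto a closed subspace $\mathcal K$. The admissible pair $(T,u)=(P\tilde T|_{\mathcal K},P\tilde u)$ is a *compression* of $(\tilde T,\tilde u)$, and the latter is a *dilation* of $(T,u)$. Unitarily equivalent pairs are identified. Compression corresponds to taking the same marginal of both measures.

**Definition 1 (Relaxed divergence).** For an admissible pair, let
$$\underline D(T,u)=\inf\{D(\tilde T,\tilde u):(\tilde T,\tilde u)\text{ is a dilation of }(T,u)\}.$$
If $\mu_0\sim\mu_1$ have normal form $(T,u)$, set $\underline{\mathrm{GJS}}(\mu_0\|\mu_1)=\underline D(T,u)$. If $\mu_0\perp\mu_1$, set $\underline{\mathrm{GJS}}(\mu_0\|\mu_1)=\infty$.

Thus $\underline D$ is the largest minorant of $D$ that never increases under compression.

**Theorem 1 (Variational limit of the regularized divergence).** *Let $\mu_0,\mu_1\in\mathrm{Gauss}^+(\mathcal H)$, and let $\gamma_n\ge0$ with $\gamma_n\to0$.*

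*(i) Let $\mu_i^n=\mathcal N(m_i^n,C_i^n)\in\mathrm{Gauss}^+(\mathcal H)$, with $m_i^n\to m_i$ weakly and $C_i^n\to C_i$ in the weak operator topology. Then*
$$\liminf_{n\to\infty}\mathrm{GJS}^{\gamma_n}(\mu_0^n\|\mu_1^n)\ge\underline{\mathrm{GJS}}(\mu_0\|\mu_1).$$

*(ii) There exist $\mu_1^n\in\mathrm{Gauss}^+(\mathcal H)$ with $d_{\rm tr}(\mu_1^n,\mu_1)\to0$ and*
$$\lim_{n\to\infty}\mathrm{GJS}^{\gamma_n}(\mu_0\|\mu_1^n)=\underline{\mathrm{GJS}}(\mu_0\|\mu_1).$$
*The same is true with $\mu_1$ fixed and $\mu_0$ approximated.*

Hence $\underline{\mathrm{GJS}}$ is the Γ-limit of $\mathrm{GJS}^\gamma$ for both $d_{\rm HS}$ and $d_{\rm tr}$, jointly and in each argument separately. Taking $\gamma_n=0$ shows that it is also the lower semicontinuous envelope of GJS.

The infimum in Definition 1 reduces to two scalar variables. For $\lambda>0$, let
$$w_0=\frac{\alpha+\beta\lambda}{\lambda},\qquad w_1=\alpha+\beta\lambda,\qquad W=w_0+w_1>1, \tag{4}$$
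$$q_\lambda=\Big(\frac{w_1}{W}I-\alpha R\Big)u,\qquad L_\lambda=w_0I+w_1T+\frac{w_0w_1}{W}\,u\otimes u .$$

**Theorem 2 (Formula for the relaxed divergence).** *Let $(T,u)$ be admissible. For $\lambda>0$ and $\eta\le1$, the operator $L_\lambda-\eta TR$ is positive and boundedly invertible. Set*
$$s_{\lambda,\eta}=\max\big\{0,\ \langle q_\lambda,(L_\lambda-\eta TR)^{-1}q_\lambda\rangle-1+W^{-1}\big\}.$$
*Then*
$$\underline D(T,u)=D(T,u)-\frac12\sup_{\lambda>0,\ \eta\le1}\big[\log(1+s_{\lambda,\eta})-\eta s_{\lambda,\eta}-f(\lambda)\big].$$

## 4 The Gap Between the Exact and Relaxed Divergences

Write $\mathrm{gap}(T,u)=D(T,u)-\underline D(T,u)\ge0$. By Theorem 1, GJS is lower semicontinuous at an equivalent pair exactly when the gap of its normal form vanishes.

Let $\mathcal G_N$ be the set of measures $\nu\sim\mu_0$ for which the normal form of $(\mu_0,\nu)$ is $(T\oplus I,u\oplus0)$, with $(T,u)$ admissible on $E_N$. Adding the summand $(I,0)$ changes neither $D$ nor $\underline D$ (Lemma 3). Therefore every finite-dimensional example below is realized on $\mathcal H$, for any prescribed $\mu_0$.

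**Theorem 3 (Sharp threshold).** *Let $r=(\beta/\alpha)^{1/3}$ and*
$$F_*=3(r+r^{-1})-2 .$$

*(i) If $F\le F_*$, then $\mathrm{gap}(T,u)=0$.*

*(ii) For each $F'>F_*$, the gap is unbounded on the admissible pairs on $\mathbb R^2$ with $F=F'$.*

For $\alpha=1/2$ we have $F_*=4$, so the critical Mahalanobis distance is 2. Part (i) covers equal means. In particular, the zero-mean limit in [7, Theorem 5] is also a Γ-limit.

We next fix the covariances and separate the means. Let
$$\tau_-=\frac{\sqrt\alpha}{1+\sqrt\alpha},\qquad \tau_+=\frac{1+\sqrt\beta}{\sqrt\beta},\qquad \kappa=1+\frac1{2\sqrt{\alpha\beta}},\qquad \psi(x,y)=x+y-\frac{xy}{\beta x+\alpha y}.$$

**Theorem 4 (Large separation and the optimal ratio).** *Let $(T,u)$ be admissible with $u\ne0$. Set $x_*=\max\{F_0,\tau_-F_1\}$ and $y_*=\max\{F_1,F_0/\tau_+\}$.*

*(i) We have $\displaystyle\lim_{t\to\infty}t^{-2}\underline D(T,tu)=\tfrac{\alpha\beta}{2}\psi(x_*,y_*)$.*

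*(ii) If $Tu=\tau u$ for some $\tau\in[\tau_-,\tau_+]$, then $\mathrm{gap}(T,tu)=0$ for all $t\ge0$. In every other case there is $t_*\in(0,\infty)$ such that this gap vanishes on $[0,t_*]$ and is strictly increasing on $[t_*,\infty)$, with quadratic growth.*

*(iii) We have $\underline D(T,u)\le D(T,u)\le\kappa\,\underline D(T,u)$. No constant smaller than $\kappa$ is valid for all pairs.*

**Example.** Let $\alpha=1/2$. Obtain $\mu_1$ from $\mu_0$ by multiplying the variance along $e_1$ by $\tau$ and shifting the mean along $e_1$. Then GJS is lower semicontinuous at $(\mu_0,\mu_1)$ for all shifts if and only if $\sqrt2-1\le\tau\le\sqrt2+1$. For these pairs, $\mathrm{GJS}^\gamma\to\mathrm{GJS}$ is a one-dimensional limit. So for $\tau=3$ and a large shift, the pointwise limit and the Γ-limit both exist and are different.

**Minimization problems.** Fix $\mu_0$. Let $\Psi:\mathrm{Gauss}^+(\mathcal H)\to\mathbb R$ be $d_{\rm HS}$-continuous and bounded below, and set
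$$\mathcal E^\gamma(\nu)=\mathrm{GJS}^\gamma(\mu_0\|\nu)+\Psi(\nu),\qquad \underline{\mathcal E}(\nu)=\underline{\mathrm{GJS}}(\mu_0\|\nu)+\Psi(\nu).$$

**Theorem 5 (Limiting behavior of minimizers).**

*(i) The functional $\underline{\mathcal E}$ has a minimizer, and*
$$\lim_{\gamma\to0^+}\ \inf\mathcal E^\gamma=\min\underline{\mathcal E}=\inf\mathcal E^0 .$$
*If $\gamma_n\to0$ and $\mathcal E^{\gamma_n}(\nu_n)-\inf\mathcal E^{\gamma_n}\to0$, then $\{\nu_n\}$ is relatively compact for $d_{\rm HS}$, and every cluster point minimizes $\underline{\mathcal E}$.*

*(ii) Let $\nu_*\in\mathcal G_N$ be such that $(\mu_0,\nu_*)$ has positive gap, and let $\Psi=\varepsilon^{-1}d_{\rm HS}(\cdot,\nu_*)^2$. For all sufficiently small $\varepsilon>0$, the functional $\mathcal E^0$ has no minimizer.*

## 5 Proofs of Main Results

A tilde marks the quantities associated with $(\tilde T,\tilde u)$.

### 5.1 Properties of admissible pairs

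**Proof of Lemma 1.** The mixture has mean $m_0+\alpha B_\gamma Ru$ and covariance $B_\gamma TRB_\gamma$. Moreover, $\mathrm{GJS}^\gamma=\beta k_0+\alpha k_1$ with
$$2k_0=\|(TR)^{-1/2}\alpha Ru\|^2-\log{\det}_2[I+\alpha(T^{-1}-I)],$$
$$2k_1=\|(TR)^{-1/2}\beta TRu\|^2-\log{\det}_2[I+\beta(T-I)].$$
For $\gamma>0$ this follows by substituting (3) into the definitions. For $\gamma=0$ it is Theorems 3 and 4 of [7] with reference measure $\mu_0$, and in finite dimension it is [8, Corollary 1].

In $2(\beta k_0+\alpha k_1)$, the determinant terms sum to $\operatorname{tr}f(T)$, eigenvalue by eigenvalue. The remaining terms sum to
$$\alpha\beta\langle u,(\alpha T^{-1}+\beta T)Ru\rangle=\alpha\beta\langle u,(I+T^{-1}-R)u\rangle. \qquad\square$$

These expressions also show that $D$ is continuous with respect to $\|T-T'\|_{\rm HS}+\|u-u'\|$.

Let $j(\tau)=\tau+\tau^{-1}-2$ and $J(T,u)=\frac12[\operatorname{tr}j(T)+F_0+F_1]$. In finite dimension, $J$ is the sum of the two KL divergences between $\mathcal N(0,I)$ and $\mathcal N(u,T)$.

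**Lemma 2.** *The function $f$ decreases on $(0,1]$, increases on $[1,\infty)$, and vanishes at $1$. Furthermore,*
$$\kappa^{-1}\alpha\beta J\le D\le\alpha\beta J .$$
*Consequently, an upper bound on $D(T,u)$ gives dimension-free upper bounds on $\|T\|$, $\|T^{-1}\|$, $\|T-I\|_{\rm HS}$ and $\|u\|$.*

**Proof.** Let $\theta(\tau)=1-(1+\alpha/\tau+\beta\tau)^{-1}$. Since $\alpha/\tau+\beta\tau\ge2\sqrt{\alpha\beta}$, we have $\kappa^{-1}\le\theta<1$. Direct computation gives
$$f'=\alpha\beta\,\theta j',\qquad F_0+F_1-F=\langle u,\theta(T)(I+T^{-1})u\rangle .$$
The first identity gives the monotonicity of $f$. Integrating it from $1$ gives $\kappa^{-1}\alpha\beta j\le f\le\alpha\beta j$. Together with the second identity, this proves the bounds on $D$. The last assertion follows from $j(\tau)=(\tau-1)^2/\tau$. $\square$

**Lemma 3.** *Let $(T,u)$ be the compression of $(\tilde T,\tilde u)$ to $\mathcal K$. Then*
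$$\operatorname{tr}f(T)\le\operatorname{tr}f(\tilde T),\qquad F_0\le\tilde F_0,\qquad F_1\le\tilde F_1,\qquad J\le\tilde J,$$
*and $F=\tilde F$ if $\tilde R\tilde u\in\mathcal K$. Moreover, every admissible pair satisfies*
$$\underline D(T,u)\ge\kappa^{-1}\alpha\beta J(T,u),\qquad \underline D(T\oplus I,u\oplus0)=\underline D(T,u). \tag{5}$$

**Proof.** By the min-max principle, the $k$-th largest positive eigenvalue of $T-I$ is at most that of $\tilde T-I$. The same holds for $I-T$ and $I-\tilde T$. Both $f$ and $j$ vanish at $1$ and increase away from $1$, so their traces do not increase under compression.

For a positive, boundedly invertible operator $A$,
$$\langle u,A^{-1}u\rangle=\max_v\,[2\langle u,v\rangle-\langle v,Av\rangle], \tag{6}$$
with the maximum at $v=A^{-1}u$. Compression restricts $v$ to $\mathcal K$. This gives the assertions on $F_0$, $F_1$, $F$ and $J$.

The first part of (5) follows from $\tilde J\ge J$ and Lemma 2. In the second part, "$\ge$" holds because a dilation of a dilation is a dilation. For "$\le$", add the summand $(I,0)$ to any dilation of $(T,u)$. $\square$

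### 5.2 Reduction to one additional coordinate

For $\lambda>0$, $\xi\in\mathcal K$ and $z\in\mathbb R$, set
$$a_0=z-\alpha\langle\xi,Ru\rangle,\qquad a_1=z+\beta\langle\xi,TRu\rangle,\qquad s=\langle\xi,TR\xi\rangle .$$
With $w_0,w_1$ as in (4), define
$$\Delta(\lambda,\xi,z)=f(\lambda)+w_0(a_0^2+\|\xi\|^2)+w_1(a_1^2+\langle\xi,T\xi\rangle)-\log(1+s)-\frac{z^2}{1+s}. \tag{7}$$

**Proposition 1.** *The infimum defining $\underline D(T,u)$ may be restricted to dilations on $\mathcal K\oplus\mathbb R$, and*
$$\underline D(T,u)=D(T,u)+\tfrac12\inf_{\lambda,\xi,z}\Delta(\lambda,\xi,z).$$

**Proof.** Given a dilation $(\tilde T,\tilde u)$, compress it to $\mathcal K+\mathbb R\tilde R\tilde u$. (The retained direction $\tilde R\tilde u$ is a linear discriminant of Anderson and Bahadur [1].) By Lemma 3, the subtracted term in (2) is unchanged and the other terms do not increase. If $\tilde R\tilde u\in\mathcal K$, the result is $(T,u)$ itself, which has the same value of $D$ as $(T\oplus1,u\oplus0)$. This proves the first assertion.

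By the Schur complement, the dilations on $\mathcal K\oplus\mathbb R$ are exactly those given by
$$\langle(v,\sigma),\tilde T(v,\sigma)\rangle=\langle v+\sigma\zeta,T(v+\sigma\zeta)\rangle+\lambda\sigma^2,\qquad \tilde u=(u,\ c+\langle\zeta,u\rangle), \tag{8}$$
with $\lambda>0$, $\zeta\in\mathcal K$ and $c\in\mathbb R$. For fixed $\lambda$, make the invertible change of variables
$$\xi=\sqrt{\alpha\beta/w_1}\;\zeta,\qquad z=\sqrt{\alpha\beta/w_1}\;c+\alpha\langle\xi,Ru\rangle .$$
It remains to show that
$$2D(\tilde T,\tilde u)-2D(T,u)=\Delta(\lambda,\xi,z). \tag{9}$$
Both sides are continuous in $(T,u,\zeta)$, and neither changes when $(I,0,0)$ is added as a direct summand. We may therefore assume $\dim\mathcal K<\infty$.

Let $\mathbb E_0,\mathbb E_1,\mathbb E_\alpha$ denote expectation under $\mathcal N(0,I)$, $\mathcal N(u,T)$ and their geometric mixture $\mathcal N(\alpha Ru,TR)$. Put $\ell(x)=c+\langle\zeta,x\rangle$. Conditionally on $x\in\mathcal K$, the last coordinate has law $\mathcal N(0,1)$ under the standard Gaussian measure, and law $\mathcal N(\ell(x),\lambda)$ under $\mathcal N(\tilde u,\tilde T)$. The chain rule for KL gives
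$$2\tilde J-2J=j(\lambda)+\lambda^{-1}\mathbb E_0\ell^2+\mathbb E_1\ell^2 .$$
Let $a=\sqrt{\alpha\beta/w_1}\,\ell$. Integrating out the last coordinate in the normalizing factor gives
$$\tilde Z/Z=\lambda^{\beta/2}w_1^{-1/2}\,\mathbb E_\alpha e^{-a^2/2}.$$
By (1), the left side of (9) therefore equals
$$f(\lambda)+w_0\mathbb E_0a^2+w_1\mathbb E_1a^2+2\log\mathbb E_\alpha e^{-a^2/2}.$$
Under the three measures, $a$ is Gaussian with means $a_0,a_1,z$ and variances $\|\xi\|^2,\langle\xi,T\xi\rangle,s$, respectively. In particular,
$$\mathbb E_\alpha e^{-a^2/2}=(1+s)^{-1/2}e^{-z^2/(2(1+s))},$$
and (9) follows. $\square$

**Lemma 4.** *Let $(T_n,u_n)$ and $(T,u)$ be admissible on $\mathcal K$, with $\|T_n-T\|_{\rm HS}+\|u_n-u\|\to0$. Then $\underline D(T_n,u_n)\to\underline D(T,u)$.*

**Proof.** By continuity, $D$ is bounded on all these pairs by a constant $D_0$. For each pair it suffices to consider dilations (8) with $D(\tilde T,\tilde u)\le D_0$, since the trivial dilation is one of them. By Lemma 2, $\tilde T$, $\tilde T^{-1}$ and $\tilde u$ are then uniformly bounded.

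In (8), $1/\lambda$ is the last diagonal entry of $\tilde T^{-1}$, and $T\zeta$ is the off-diagonal block of $\tilde T$. Hence all the infima in Proposition 1 can be taken over one set on which $\lambda,\lambda^{-1},\xi,z$ are bounded. On this set the functions (7) converge uniformly. $\square$

### 5.3 Proof of the variational limit

**Proof of Theorem 1.** (i) Fix $N$ and put $\Sigma_i=P_N(C_i^n+\gamma_nI)|_{E_N}$. Consider the following pair on $E_N$:
$$\big(\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2},\ \ \Sigma_0^{-1/2}P_N(m_1^n-m_0^n)\big). \tag{10}$$
The map $V=(C_0^n+\gamma_nI)^{1/2}\Sigma_0^{-1/2}:E_N\to\mathcal H$ is an isometry. If $(T',u')$ is the $\gamma_n$-normal form of $(\mu_0^n,\mu_1^n)$, then (10) equals $(V^*T'V,V^*u')$, which is a compression of $(T',u')$. Thus $\mathrm{GJS}^{\gamma_n}(\mu_0^n\|\mu_1^n)$ is at least the value of $\underline D$ at (10). This is trivially true when no normal form exists.

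As $n\to\infty$, the pair (10) converges to the normal form $(T_N,u_N)$ of the marginals of $\mu_0,\mu_1$ on $E_N$. By Lemma 4,
$$\liminf_n\mathrm{GJS}^{\gamma_n}(\mu_0^n\|\mu_1^n)\ge\underline D(T_N,u_N)\quad\text{for every }N .$$

Suppose $\mu_0\sim\mu_1$, with normal form $(T,u)$. Since $P_N$ commutes with $C_0$, the pair $(T_N,u_N)$ is the compression of $(T,u)$ to $E_N$. Hence $\|T_N\oplus I-T\|_{\rm HS}\to0$ and $u_N\to u$. By (5) and Lemma 4, $\underline D(T_N,u_N)\to\underline D(T,u)$.

Suppose instead $\mu_0\perp\mu_1$. The marginals converge weakly to $\mu_0,\mu_1$, and KL is jointly weakly lower semicontinuous [10, Proposition 2.1]. Hence $J(T_N,u_N)\to\infty$, and (5) gives $\underline D(T_N,u_N)\to\infty$.

(ii) For a singular pair, (i) shows that the constant sequence works. Let $\mu_0\sim\mu_1$. By Proposition 1, we can choose a dilation $(\tilde T_N,\tilde u_N)$ of $(T_N,u_N)$ on $E_{N+1}=E_N\oplus\mathbb Re_{N+1}$ such that
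$$D(\tilde T_N,\tilde u_N)\le\underline D(T_N,u_N)+N^{-1}\le\underline D(T,u)+N^{-1}. \tag{11}$$
Let $\nu_N\in\mathcal G_{N+1}$ be the corresponding measure.

Put $A_N=\tilde T_N\oplus I-T$ and $v_N=\tilde u_N-u$. By Lemma 2, both are bounded uniformly in $N$. By construction, $P_NA_NP_N=0$ and $P_Nv_N=0$. Therefore
$$d_{\rm tr}(\nu_N,\mu_1)=\|C_0^{1/2}v_N\|+\|C_0^{1/2}A_NC_0^{1/2}\|_{\rm tr}\le\big(\|v_N\|+2\|A_N\|\,\|C_0^{1/2}\|_{\rm HS}\big)\,\|(I-P_N)C_0^{1/2}\|_{\rm HS},$$
which tends to $0$.

For fixed $N$, the $\gamma$-normal form of $(\mu_0,\nu_N)$ equals $(I,0)$ on $E_{N+1}^\perp$, and its finite-dimensional part is continuous in $\gamma\ge0$. Hence $\mathrm{GJS}^{\gamma_n}(\mu_0\|\nu_N)\to D(\tilde T_N,\tilde u_N)$ as $n\to\infty$. Choose $N(n)\to\infty$ so slowly that the difference of these two quantities at $N=N(n)$ tends to $0$, and set $\mu_1^n=\nu_{N(n)}$. Then (11) and (i) give the required limit.

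Finally, $\mathrm{GJS}^\gamma$ is invariant under exchanging $(\mu_0,\alpha)$ with $(\mu_1,\beta)$. We have shown that $\underline{\mathrm{GJS}}$ is the least possible value of the lower limit in (i), so it has the same invariance. This gives the statement with $\mu_1$ fixed. $\square$

### 5.4 Proofs of the formula and the sharp threshold

The weights (4) satisfy $\beta/w_0+\alpha/w_1=1$. By the Cauchy-Schwarz inequality, $\beta w_0+\alpha w_1\ge1$. It follows that
$$w_0I+w_1T-TR=R\big[\alpha w_0I+(\beta w_0+\alpha w_1-1)T+\beta w_1T^2\big]\ge M, \tag{12}$$
where $M=R(\alpha w_0I+\beta w_1T^2)$ is positive and boundedly invertible.

**Proof of Theorem 2.** Fix $\lambda$, and write $q=q_\lambda$, $L=L_\lambda$ and $\omega=1-W^{-1}>0$. By (12), $L-\eta TR\ge M$ for $\eta\le1$. The function $\phi(\eta)=\langle q,(L-\eta TR)^{-1}q\rangle$ is continuous on $(-\infty,1]$ and tends to $0$ as $\eta\to-\infty$.

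Since $a_1-a_0=\langle\xi,u\rangle$,
$$w_0a_0^2+w_1a_1^2=W(z+\langle\xi,q\rangle)^2+\frac{w_0w_1}{W}\langle\xi,u\rangle^2 .$$
As $W>1$, the expression (7) is a strictly convex quadratic in $z$. Its minimum over $z$ is $f(\lambda)-\Theta(\xi)$, where
$$\Theta(\xi)=\log(1+s)+\frac{\langle\xi,q\rangle^2}{\omega+s}-\langle\xi,L\xi\rangle .$$
By Proposition 1, it suffices to prove
$$\sup_\xi\Theta(\xi)=\sup_{\eta\le1}\,[\log(1+s_{\lambda,\eta})-\eta s_{\lambda,\eta}]. \tag{13}$$
Both sides are nonnegative, as is seen by taking $\xi=0$ and $\eta$ very negative. For $\xi\ne0$, the equality $\Theta(\xi)=\log(1+s)-\eta s$ is equivalent to
$$\langle\xi,q\rangle^2=(\omega+s)\langle\xi,(L-\eta TR)\xi\rangle. \tag{14}$$

Suppose $\Theta(\xi)>0$, and define $\eta$ by this equality. Then $\eta<\log(1+s)/s<1$. By (14) and the Cauchy-Schwarz inequality, $\phi(\eta)\ge\omega+s$. Hence $\phi(\eta')=\omega+s$ for some $\eta'\le\eta$. For this $\eta'$ we have $s_{\lambda,\eta'}=s$ and $\Theta(\xi)\le\log(1+s)-\eta's$. This proves "$\le$" in (13).

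Conversely, suppose $s_{\lambda,\eta}>0$. Take $\xi$ to be a multiple of $(L-\eta TR)^{-1}q$ with $\langle\xi,TR\xi\rangle=s_{\lambda,\eta}$. Then (14) holds, which proves "$\ge$". $\square$

**Proof of Theorem 3.** Since $r^3+r^{-3}=1/(\alpha\beta)-2$, we have
$$(r+r^{-1})^3=\frac1{\alpha\beta}+F_* . \tag{15}$$

(i) We show that $\Delta\ge0$. We have $f\ge0$ and $\log(1+s)+z^2/(1+s)\le s+z^2$. By (12),
$$\Delta\ge\mathcal Q-z^2,\qquad\text{where }\ \mathcal Q=w_0a_0^2+w_1a_1^2+\langle\xi,M\xi\rangle .$$
Define
$$\rho_0=\alpha w_0\langle u,R^2M^{-1}u\rangle,\qquad \rho_1=\beta w_1\langle u,T^2R^2M^{-1}u\rangle .$$
These numbers are nonnegative and $\rho_0+\rho_1=F$. Put
$$b_0=\frac{w_0}{1+\alpha\rho_0},\qquad b_1=\frac{w_1}{1+\beta\rho_1}. \tag{16}$$

For every $y\in[0,1]$,
$$z=(1-y)a_0+ya_1+\langle\xi,v\rangle,\qquad\text{where }\ v=R\big((1-y)\alpha I-y\beta T\big)u .$$
All the operators here are functions of $T$, and
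$$\big((1-y)\alpha I-y\beta T\big)^2\le(1-y)^2\alpha^2I+y^2\beta^2T^2 .$$
Hence $\langle v,M^{-1}v\rangle\le(1-y)^2\alpha\rho_0/w_0+y^2\beta\rho_1/w_1$. The Cauchy-Schwarz inequality gives
$$z^2\le\Big[\frac{(1-y)^2}{w_0}+\frac{y^2}{w_1}+\langle v,M^{-1}v\rangle\Big]\mathcal Q\le\Big[\frac{(1-y)^2}{b_0}+\frac{y^2}{b_1}\Big]\mathcal Q .$$
Choosing $y=b_1/(b_0+b_1)$, we obtain $z^2\le\mathcal Q/(b_0+b_1)$.

By Hölder's inequality with three factors,
$$(b_0+b_1)\Big(\frac\beta{w_0}+\frac\alpha{w_1}\Big)\Big(\frac{1+\alpha\rho_0}{\alpha}+\frac{1+\beta\rho_1}{\beta}\Big)\ge(r+r^{-1})^3 .$$
The second factor equals $1$ and the third equals $1/(\alpha\beta)+F$. If $F\le F_*$, then (15) gives $b_0+b_1\ge1$. Thus $\Delta\ge0$, and the gap vanishes by Proposition 1.

(ii) Take $\lambda=1/r$, so that $w_0=\alpha r(1+r^2)$ and $w_1=\alpha(1+r^2)$. The positive numbers
$$\rho_0^*=2r+r^{-1}-1,\qquad \rho_1^*=r+2r^{-1}-1$$
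have sum $F_*$. They satisfy $\alpha^{-1}+\rho_0^*=r(r+r^{-1})^2$ and $\beta^{-1}+\rho_1^*=r^{-1}(r+r^{-1})^2$. Substituting them into (16) gives $b_0=r^2/(1+r^2)$ and $b_1=1/(1+r^2)$, whose sum is $1$.

Now let $\rho_0=\rho_0^*+F'-F_*$ and $\rho_1=\rho_1^*$. For these values, (16) gives $b_0+b_1<1$. Set
$$T=\operatorname{diag}(\epsilon,\epsilon^{-1}),\qquad u=R^{-1/2}(\sqrt{\rho_0},\sqrt{\rho_1}),\qquad \xi=(x_0,-\sqrt\epsilon\,x_1).$$
Then $F=F'$. As $\epsilon\to0$ with $x_0,x_1,z$ fixed, we have $s\to0$ and
$$\Delta\to f(\lambda)+w_0\big[(z-x_0\sqrt{\alpha\rho_0})^2+x_0^2\big]+w_1\big[(z-x_1\sqrt{\beta\rho_1})^2+x_1^2\big]-z^2 .$$
The minimum of this limit over $x_0,x_1$ is $f(\lambda)-(1-b_0-b_1)z^2$. Taking $z$ large and then $\epsilon$ small makes $\Delta$ arbitrarily negative. $\square$

### 5.5 Proof of the behavior at large separation

**Proof of Theorem 4.** Let $H(x,y)=(\alpha/x+\beta/y)^{-1}$, so that $\psi=x+y-H$. The function $\psi$ is convex on $(0,\infty)^2$, because $H$ is concave. Its partial derivatives
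$$\partial_x\psi=1-\frac{\alpha y^2}{(\beta x+\alpha y)^2},\qquad \partial_y\psi=1-\frac{\beta x^2}{(\beta x+\alpha y)^2}$$
have the signs of $x/y-\tau_-$ and $\tau_+-x/y$, respectively. Hence $(x_*,y_*)$ minimizes $\psi$ on $\{x\ge F_0,\ y\ge F_1\}$. The corner $(F_0,F_1)$ is a minimizer exactly when $F_0/F_1\in[\tau_-,\tau_+]$. Write $\psi_*=\psi(x_*,y_*)$.

With $v=Ru$, we have $\langle v,u\rangle=F$, and the Cauchy-Schwarz inequality gives
$$F=\alpha\|v\|^2+\beta\langle v,Tv\rangle\ge F^2(\alpha/F_0+\beta/F_1).$$
Thus $F\le H(F_0,F_1)$, which is a form of Bergström's inequality (see [2]). Equality holds exactly when $u$ is an eigenvector of $T$, and the eigenvalue is then $F_0/F_1$.

For $t>0$, the dilations of $(T,tu)$ are the pairs $(\tilde T,t\tilde u)$ with $(\tilde T,\tilde u)$ a dilation of $(T,u)$. Applying the last inequality and Lemma 3 to $(\tilde T,\tilde u)$ gives
$$\underline D(T,tu)\ge\tfrac12\operatorname{tr}f(T)+\tfrac{\alpha\beta}2t^2\psi_* . \tag{17}$$

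(i) Let $v_0=u/F_0$ and $v_1=T^{-1}u/F_1$, so that $\langle v_0,u\rangle=\langle v_1,u\rangle=1$. Use the dilation (8) with $\lambda=1$, $c=0$ and $\zeta=n(v_1-v_0)$. Since $\langle\zeta,u\rangle=0$, we have $\tilde u=(u,0)$ and $\tilde F_0=F_0$. By (6), also $\tilde F_1=F_1$.

The vector $\tilde v=(v_0,1/n)$ satisfies
$$\langle\tilde v,\tilde u\rangle=1,\qquad \langle\tilde v,(\alpha I+\beta\tilde T)\tilde v\rangle=\alpha/F_0+\beta/F_1+n^{-2}.$$
Testing (6) with multiples of $\tilde v$ gives $\tilde F\ge(H(F_0,F_1)^{-1}+n^{-2})^{-1}$. We use $\underline D(T,tu)\le D(\tilde T,t\tilde u)$, let $t\to\infty$, and then let $n\to\infty$. This yields
$$\limsup_{t\to\infty}t^{-2}\underline D(T,tu)\le\tfrac{\alpha\beta}2\psi(F_0,F_1). \tag{18}$$

Given $x>F_0$ and $y>F_1$, the pair
$$\Big(T\oplus\frac{x-F_0}{y-F_1},\ \ u\oplus\sqrt{x-F_0}\Big)$$
is a dilation of $(T,u)$ with $(\tilde F_0,\tilde F_1)=(x,y)$. Applying (18) to it shows that $\psi(F_0,F_1)$ in (18) may be replaced by $\psi(x,y)$, and hence by $\psi_*$. Together with (17), this proves (i).

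(ii) Let
$$\delta=F_0+F_1-F-\psi_*=[H(F_0,F_1)-F]+[\psi(F_0,F_1)-\psi_*].$$
Both brackets are nonnegative. They both vanish exactly when $Tu=\tau u$ with $\tau\in[\tau_-,\tau_+]$. By (17) and (i), the quantity $t^{-2}\mathrm{gap}(T,tu)$ is at most $\alpha\beta\delta/2$ and converges to this value. In particular, the gap is identically zero if $\delta=0$.

Suppose $\delta>0$. As a function of $t^2>0$, the gap is a supremum of affine functions, so it is convex. It is nonnegative, vanishes for $t^2\le F_*/F$ by Theorem 3, and is eventually positive. The assertion follows.

(iii) By Lemma 2 and (5), $D\le\alpha\beta J\le\kappa\underline D$. For optimality, take $T=\operatorname{diag}(\epsilon,\epsilon^{-1})$ and $u=(\sqrt\epsilon\,\beta^{1/4},\alpha^{1/4})$. As $\epsilon\to0$, we have $(F_0,F_1,F)\to(\sqrt\alpha,\sqrt\beta,0)$. By (18),
$$\lim_{t\to\infty}\frac{\underline D(T,tu)}{D(T,tu)}\le\frac{\psi(F_0,F_1)}{F_0+F_1-F},$$
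and the right side tends to $1-(\sqrt\alpha+\sqrt\beta)^{-2}=1/\kappa$. $\square$

### 5.6 Proof of the limiting behavior of minimizers

**Proof of Theorem 5.** (i) Let $\gamma_n\ge0$ tend to $0$, and let $\nu_n$ be almost minimizers as in the statement. We have $\inf\mathcal E^{\gamma_n}\le\Psi(\mu_0)$, and $\Psi$ is bounded below. Hence $\mathrm{GJS}^{\gamma_n}(\mu_0\|\nu_n)$ is bounded for large $n$.

Let $(T_n,u_n)$ be the $\gamma_n$-normal form of $(\mu_0,\nu_n)$. By Lemma 2, every subsequence has a further subsequence along which $u_n\to u$ weakly in $\mathcal H$ and $T_n-I\to T-I$ weakly in the Hilbert-Schmidt class. The $T_n^{-1}$ are uniformly bounded, so $(T,u)$ is admissible.

The mean of $\nu_n$ is $m_0+B_{\gamma_n}u_n$, and its covariance is $C_0+B_{\gamma_n}(T_n-I)B_{\gamma_n}$. We have $B_{\gamma_n}\to B_0$ in operator norm. Since $B_0$ is compact, so is the map $A\mapsto B_0AB_0$ on the Hilbert-Schmidt class. Along the subsequence, $\nu_n$ therefore converges in $d_{\rm HS}$ to
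$$\nu=\mathcal N(m_0+B_0u,\ B_0TB_0)\in\mathrm{Gauss}^+(\mathcal H).$$

By the two parts of Theorem 1 and the continuity of $\Psi$, along this subsequence
$$\underline{\mathcal E}(\nu)\le\liminf_n\,(\inf\mathcal E^{\gamma_n})\le\limsup_n\,(\inf\mathcal E^{\gamma_n})\le\inf\underline{\mathcal E}.$$
Thus $\nu$ minimizes $\underline{\mathcal E}$. As the first subsequence was arbitrary, $\inf\mathcal E^{\gamma_n}\to\min\underline{\mathcal E}$. The choice $\gamma_n=0$ gives $\inf\mathcal E^0=\min\underline{\mathcal E}$.

(ii) Let $\nu$ minimize $\underline{\mathcal E}$. Then $\nu\sim\mu_0$. Let $\nu'\in\mathcal G_N$ correspond to the compression to $E_N$ of the normal form of $(\mu_0,\nu)$. By (5) and Definition 1,
$$\underline{\mathrm{GJS}}(\mu_0\|\nu')\le\underline{\mathrm{GJS}}(\mu_0\|\nu).$$
Since $\nu_*\in\mathcal G_N$, the means and covariances satisfy
$$m_{\nu'}-m_{\nu_*}=P_N(m_\nu-m_{\nu_*}),\qquad C_{\nu'}-C_{\nu_*}=P_N(C_\nu-C_{\nu_*})P_N .$$
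Therefore $d_{\rm HS}(\nu,\nu_*)^2=d_{\rm HS}(\nu',\nu_*)^2+d_{\rm HS}(\nu,\nu')^2$. Minimality forces $\nu=\nu'\in\mathcal G_N$.

Comparison with $\nu_*$ gives $d_{\rm HS}(\nu,\nu_*)^2\le\varepsilon\,\underline{\mathrm{GJS}}(\mu_0\|\nu_*)$. By Lemma 4, the gap is $d_{\rm HS}$-continuous on the finite-dimensional family $\mathcal G_N$. So for small $\varepsilon$, every minimizer of $\underline{\mathcal E}$ has positive gap. By (i), a minimizer of $\mathcal E^0$ would be a minimizer of $\underline{\mathcal E}$ with zero gap. Hence none exists. $\square$

## References

1. T. W. Anderson and R. R. Bahadur. Classification into two multivariate normal distributions with different covariance matrices. *Ann. Math. Statist.* 33, 1962.
2. E. F. Beckenbach and R. Bellman. *Inequalities*. Springer, 1961.
3. T. Cinquin and R. Bamler. Regularized KL-divergence for well-defined function-space variational inference in Bayesian neural networks. arXiv:2406.04317, 2024.
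4. G. Dal Maso. *An Introduction to Γ-Convergence*. Birkhäuser, 1993.
5. J. Deasy, N. Simidjievski and P. Liò. Constraining variational inference with geometric Jensen-Shannon divergence. arXiv:2006.10599, 2020.
6. H. Q. Minh. Regularized divergences between covariance operators and Gaussian measures on Hilbert spaces. *J. Theoret. Probab.* 34, 2021. arXiv:1904.05352.
7. H. Q. Minh and F. Nielsen. Geometric Jensen-Shannon divergence between Gaussian measures on Hilbert space. arXiv:2506.10494, 2025.
8. F. Nielsen. On the Jensen-Shannon symmetrization of distances relying on abstract means. *Entropy* 21(5):485, 2019.
9. F. Nielsen. Two tales for a geometric Jensen-Shannon divergence. arXiv:2508.05066, 2025.
10. F. J. Pinski, G. Simpson, A. M. Stuart and H. Weber. Kullback-Leibler approximation for probability measures on infinite dimensional spaces. *SIAM J. Math. Anal.* 47, 2015. arXiv:1310.7845.
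11. B. Simon. Notes on infinite determinants of Hilbert space operators. *Adv. Math.* 24, 1977.
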